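# Group Pressure without Universal Conformity: Sharp Consensus Criteria in Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the consensus theorem of [1] for opinion dynamics with group pressure, which requires the smallest conformity level in the group to be non-summable. For arbitrary influence weights, we find the exact worst-case contraction rate in terms of how deep the public opinion lies in the convex hull of the opinions. We then consider reciprocal (cut-balanced) weights with uniformly positive self-confidence, and a public opinion given by a fixed monotone, translation-equivariant rule such as the mean or the median. In this setting, opinions converge with no assumption on the conformity levels. If the weights are also opinion-independent, we give a necessary and sufficient condition for consensus from all initial times and states. If the rule is symmetric in the agents, we bound the length of all trajectories. In particular, the Hegselmann–Krause model with equal radii and pressure toward the mean converges for any number of non-conformists, which answers a question from [1]. With unequal radii, it can oscillate when just two agents are non-conformists.

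## I. Introduction

Many models of opinion formation rest on iterative averaging, in which individuals repeatedly adopt convex combinations of their peers' opinions [3]. When the weights vary with time or with the opinions, as in the Hegselmann–Krause (HK) model [4], agreement can fail. Opinions still converge if the agents are self-confident and influence is reciprocal [5], [6], and the total length of their trajectories can then be bounded [7], [8]. Without reciprocity, even convergence can be lost: Etesami and Touri recently found a periodic orbit of the HK model with unequal confidence radii [9].

Group pressure, documented in Asch's experiments [10], works against disagreement. It has been modeled by growing penalties for dissent [11] and by a gap between private and expressed opinions [12]. Cheng and Yu [2] instead let the agents of the HK model move toward the mean opinion of the whole group. Zabarianska and Proskurnikov [1] extended this model to arbitrary weights and to any public opinion in the convex hull of the current opinions. Writing $p_i(t)$ for the conformity level of agent $i$, they proved consensus under the condition

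$$\sum\nolimits_{t}\min\nolimits_i p_i(t)=\infty, \tag{1}$$

and showed that each step multiplies the diameter of the opinions by at most $1-\min_i p_i(t)$.

Condition (1) fails if a single agent never conforms. It also fails if the agents conform in turns. The behavior of the model in such cases is posed as an open problem in [1], including convergence of the HK model with non-conformists. The closest convergence results concern truth seekers [13], [7], [14], who are attracted to a *fixed* point, whereas a public opinion moves with the agents. For a related model with attraction to the group's average action, convergence has been studied under the hypothesis that the structure of the interaction graph stabilizes [15].

We improve the theorem of [1] in three ways.

**First**, for arbitrary weights we obtain a contraction factor that is exact in the worst case and contains the result of [1] as a limiting case. If the public opinion is the mean or an unbiased poll, the second smallest conformity level can replace the smallest in (1).

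**Second**, for reciprocal weights and a fixed monotone, translation-equivariant public opinion, we prove convergence for *all* conformity levels. Consensus follows if $\sum_t p_i(t)=\infty$ for each agent separately. For opinion-independent weights, we find the exact consensus criterion.

**Third**, if this public opinion is also symmetric in the agents, we bound the total distance traveled by the opinions, uniformly over the conformity levels. This yields a convergence rate for agents who conform at different times.

Section II describes the model. Section III states, discusses and proves the results. Section IV gives examples on the role of the assumptions, and Section V concludes.

## II. The Model of Group Pressure

We use the model of [1] and single out several classes of weights and public opinions.

**1) Agents and opinions.** Each agent $i\in\mathcal V=\{1,\dots,n\}$, $n\ge2$, holds an opinion $\xi^i(t)\in\mathbb R^d$ at time $t=0,1,\dots$. The family of all opinions is $\Xi(t)$, and its Euclidean diameter is $R(t)=\max_{i,j}\|\xi^i(t)-\xi^j(t)\|$.

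**2) Influence weights.** Peer influence is described by a row-stochastic matrix $W(t)$ with entries $w_{ij}(t)=w_{ij}(t,\Xi(t))$. For sets of agents, put $w(S,T)=\sum_{i\in S,\,j\in T}w_{ij}$ and $S^c=\mathcal V\setminus S$. Some of our results use the following standard condition [6], [14].

**Assumption 1 (reciprocity).** There are $\delta\in(0,1/2]$ and $K\ge1$ such that, at all times, $w_{ii}\ge\delta$ for all $i$ and $w(S,S^c)\le K\,w(S^c,S)$ for all $S\subseteq\mathcal V$.

No connectivity is required, and the off-diagonal weights may be arbitrarily small.

**3) Public opinion.** All agents observe a vector $\xi^{pub}(t)=\xi^{pub}(t,\Xi(t))$. We consider two alternative conditions on it.

**Assumption 2 (depth $\beta$).** For some $\beta\in[0,1/2]$, all $t$ and all $v\in\mathbb R^d$,

$$\langle v,\xi^{pub}\rangle\le(1-\beta)\max_i\langle v,\xi^i\rangle+\beta\min_i\langle v,\xi^i\rangle. \tag{2}$$

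Depth $0$ means that $\xi^{pub}$ lies in the convex hull of the opinions, which is the hypothesis of [1]. A weighted mean whose weights may vary but stay at least $\beta$ has depth $\beta$.

**Assumption 3 (monotone rule).** Each coordinate of the public opinion is $\xi^{pub}_\ell=f(\xi^1_\ell,\dots,\xi^n_\ell)$. The function $f$ may depend on $\ell$ but not on $t$, and it satisfies $f(0)=0$ and

$$f(x)-f(x')\le\max\nolimits_i\,(x_i-x_i')\qquad\forall x,x'\in\mathbb R^n. \tag{3}$$

We call $f$ *anonymous* if it is invariant under permutations of its arguments.

Inequality (3) says that $f$ is nondecreasing in each argument and that $f(x+s\mathbf 1)=f(x)+s$; cf. [16]. Such an $f$ is nonexpansive in the maximum norm, and $\min_i x_i\le f(x)\le\max_i x_i$. Means, medians and trimmed means are anonymous examples. Fixed weighted means and polls of a fixed panel also satisfy Assumption 3.

**4) Opinion update.** Given conformity levels $p_i(t)\in[0,1]$, the *opinion dynamics with group pressure* (ODGP) are

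$$\eta^i(t)=\sum\nolimits_j w_{ij}(t)\xi^j(t),\qquad \xi^i(t+1)=p_i(t)\xi^{pub}(t)+(1-p_i(t))\eta^i(t). \tag{4}$$

An agent with $p_i\equiv0$ is a *non-conformist*. We write $x_i,y_i,c$ for one fixed coordinate of $\xi^i,\eta^i,\xi^{pub}$, and $\rho=\max_i x_i-\min_i x_i$ for its *spread*. Under Assumption 2 or 3, the intervals $[\min_i x_i(t),\max_i x_i(t)]$ are nested.

### The bounded confidence case

In the model of [2], $\xi^{pub}$ is the arithmetic mean of all opinions, and $\eta^i$ is the mean of those within distance $\varepsilon_i>0$ of $\xi^i$. We call it the *HK model with pressure*. The mean has depth $1/n$ and is an anonymous monotone rule. If all radii are equal, Assumption 1 holds with $\delta=1/n$ and $K=n$.

## III. Consensus and Convergence under Partial Conformity

**Definition 1.** A solution reaches *consensus* if all $\xi^i(t)$ tend to a common limit.

Let $p_{(1)}(t)\le p_{(2)}(t)$ be the two smallest conformity levels at time $t$, and put

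$$q(t)=(1-\beta)\,p_{(1)}(t)+\beta\,p_{(2)}(t).$$

**Theorem 1.** Let the weights be arbitrary.

(i) If the public opinion has depth $\beta$, then

$$R(t+1)\le(1-q(t))R(t). \tag{5}$$

Hence consensus is reached if $\sum_t q(t)=\infty$, or if $q(t)=1$ for some $t$.

(ii) For every $\beta$ and all conformity levels, there are weights and a scalar public opinion of depth $\beta$ for which (5) is always an equality. Thus the condition in (i) is also necessary for consensus in all systems of this class.

(iii) Let $\xi^{pub}(t)$ be a random point of the convex hull of the opinions, whose conditional expectation given the past satisfies (2). Let the conformity levels be deterministic. Then the condition in (i) implies consensus almost surely.

Under reciprocity, much less pressure is needed.

**Definition 2.** The *persistent graph* of a solution joins agents $i$ and $j$ if $\sum_t(w_{ij}(t)+w_{ji}(t))=\infty$. A connected component of this graph is *independent* if $\sum_t p_i(t)<\infty$ for all its members.

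**Theorem 2.** Let Assumption 1 hold, and let the conformity levels be arbitrary.

(i) If the public opinion has depth $\beta>0$, every solution with at most one independent component reaches consensus.

(ii) Under Assumption 3, every solution converges. The members of each component have a common limit, which equals $\lim_t\xi^{pub}(t)$ unless the component is independent. In particular, consensus is reached if $\sum_t p_i(t)=\infty$ for each $i$.

(iii) Let Assumption 3 hold, and let the weights be independent of the opinions. Then consensus is reached from every initial time and state if and only if one of the following holds:

- there is no independent component;
- there is exactly one, $C$, and the rule of each coordinate satisfies $f(s\mathbf 1_C)\ne0$ for all $s\neq0$, where $\mathbf 1_C$ is the indicator vector of $C$.

For anonymous rules, convergence can be quantified. For a fixed coordinate, define

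$$J(t)=\sum\nolimits_{i,j}w_{ij}(t)|x_i(t)-x_j(t)|+\sum\nolimits_i p_i(t)|c(t)-y_i(t)|.$$

By (4), $\sum_i|x_i(t+1)-x_i(t)|\le J(t)$.

**Theorem 3.** Let Assumptions 1 and 3 hold with $f$ anonymous, and put $\Gamma=(11nK/\delta)^{2n}$.

(i) For all conformity levels and every time $\sigma$,

$$\sum\nolimits_{t\ge\sigma}J(t)\le\Gamma\rho(\sigma).$$

(ii) Given times $0=t_0<t_1<\cdots$, let

$$\mu_k=\min\Big\{1,\ \min_{\emptyset\ne S\subseteq\mathcal V}\ \sum_{t_k\le t<t_{k+1}}\Big(w(S,S^c)+\sum_{i\in S}p_i(t)\Big)\Big\},$$

where the weights are taken at time $t$. Then

$$\rho(t_k)\le2\Gamma\rho(0)\prod_{j<k}\Big(1-\frac{\mu_j}{8n\Gamma}\Big).$$

**Corollary 1.** Consider the HK model with pressure in any dimension, and let $\varepsilon=\min_i\varepsilon_i$.

(i) For arbitrary radii, $\sum_t p_{(2)}(t)=\infty$ implies consensus in finite time. If $p_{(2)}(t)\ge p_0>0$ and $R(0)>\varepsilon$, at most $1+\lceil (n/p_0)\log(R(0)/\varepsilon)\rceil$ steps are needed.

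(ii) For equal radii and arbitrary conformity levels, all opinions converge along trajectories of finite length. Consensus is reached in finite time if at most one agent has $\sum_t p_i(t)<\infty$.

(iii) For equal radii and constant conformity levels, either consensus is reached in finite time, or a nonempty set of non-conformists stops moving in finite time and all other agents converge exponentially to the mean opinion of this set.

### A. Discussion

**First**, Theorem 1(i) with $\beta=0$ is the main theorem of [1], and part (ii) shows that it cannot be improved without more information. For any $\beta>0$, however, the series of $q(t)$ diverges exactly when the series of $p_{(2)}(t)$ does. Part (iii) applies with $\beta=1/n$ to the mean of a uniformly sampled poll of any size, even a poll of one agent.

**Second**, Theorem 2 is not an instance of the convergence theorems for reciprocal averaging [5], [6]. Under pressure toward the mean, an isolated non-conformist influences all conformists and receives nothing in return, so the combined update is not cut-balanced. Our proofs borrow three ideas. Comparing sums of ordered opinions across a cut comes from [6]. Lemma 2 with $G=\emptyset$ is a convergence result for recurrent averaging inequalities of the kind developed in [14]. Without pressure, $\sum_t J(t)$ is a weighted form of Chazelle's 1-energy, for which exponential bounds are known [7], [8]. The additional work, in Steps 4 and 6, controls the feedback through the public opinion.

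**Third**, Theorem 2(iii) shows how the choice of rule matters. Under the mean, a single independent component of any size attracts the whole group. Under a trimmed mean that discards the $r$ largest and $r$ smallest opinions, this is guaranteed exactly when the component has more than $r$ members. Theorem 3(ii) gives exponential consensus if every agent accumulates a fixed amount of conformity in every time window of a fixed length. Its constant is large, and we do not claim that it is optimal.

### B. Proofs of Theorems 1–3 and Corollary 1

**Step 1 (Theorem 1).** In this step only, let $x_i,y_i,c$ be the projections onto an arbitrary unit vector. If their spread is zero, it stays zero. Otherwise, rescale so that $\min_i x_i=0$ and $\max_i x_i=1$. Then $y\in[0,1]^n$ and $c\in[0,1]$.

For fixed $c$, the spread of the new values $p_ic+(1-p_i)y_i$ is convex in $y$. At a nonconstant vertex $y\in\{0,1\}^n$, it equals

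$$1-p_i(1-c)-p_jc, \tag{6}$$

where $i$ and $j$ have the smallest conformity levels among the agents at $1$ and at $0$, respectively. At the two constant vertices, it is at most $(1-p_{(1)})(1-c)$ and $(1-p_{(1)})c$.

All these expressions are affine in $c$. They are at most $1-q=(1-\beta)(1-p_{(1)})+\beta(1-p_{(2)})$ when $c\in[\beta,1-\beta]$; for (6), this uses $i\ne j$. Writing $y$ as a convex combination of vertices, we bound the new spread by an affine function of $c$ that is at most $1-q$ on $[\beta,1-\beta]$.

Under (2), $c$ lies in this interval. Since $R$ is the largest spread over all directions, (5) follows. The condition in (i) is equivalent to $\prod_t(1-q(t))=0$. The convex hulls of the opinions are nested and compact, so $R(t)\to0$ implies consensus.

For (ii), let an agent with the smallest conformity level copy the largest opinion, let all others copy the smallest, and take $c=\beta$ after rescaling. Then (6) equals $1-q$.

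For (iii), take conditional expectations in the affine bound. The expected spread of each coordinate tends to zero. The spread is nonincreasing, so it tends to zero almost surely.

**Step 2 (a one-step estimate).** From here through Step 7, Assumption 1 holds and we work with one coordinate. Put

$$\theta=\delta/(K+1),\qquad\lambda=4nK/\delta.$$

Note that $\lambda\ge16$ and $\lambda\ge1+(n+1)/\theta$.

Label the agents so that $x_1\le\dots\le x_n$. For $k<n$, let $S_k=\{1,\dots,k\}$ and

$$g_k=x_{k+1}-x_k,\qquad r_k=x_{k+1}-\delta g_k,\qquad \phi_k=g_k\big(w(S_k,S_k^c)+w(S_k^c,S_k)\big).$$

Then $\sum_k\phi_k=\sum_{i,j}w_{ij}|x_i-x_j|$. Given $c\in\mathbb R$, call gap $k$ *upper* if $c\le r_k$. Since $r_k\in[x_k,x_{k+1}]$, every gap following an upper gap is upper. Let $A_k$ be the sum of $\phi_l$ over the upper gaps $l\ge k$, with $A_n=0$.

**Lemma 1.** Let $y=Wx$, and let $x'\in\mathbb R^n$ satisfy $x_i'\le\max\{y_i,y_1,c\}$ for all $i$. Let $x'_{(k)}$ be its $k$th smallest entry and $\Delta_k=x'_{(k)}-x_k$. Then:

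(a) $x'_{(k)}\le\max\{x_k,c\}+A_k$ for all $k$;

(b) $\theta\phi_k\le nA_{k+1}-\sum_{l>k}\Delta_l$ for every upper gap $k$;

(c) $A_k\le B_k:=\sum_{l>k}\lambda^{l-k}|\Delta_l|$ for all $k$.

*Proof.* For $i\le k$,

$$y_i\le x_k+\sum\nolimits_{l\ge k}g_l\,w(\{i\},S_l^c). \tag{7}$$

The $l$th term of the sum is at most $\phi_l$, and also at most $(1-\delta)g_l$.

(a) If $k=n$ or gap $k$ is upper, (7) gives $y_i\le x_k+A_k$ for $i\le k$. Otherwise, let $k'\ge k$ be the last gap that is not upper. Applying (7) with $k'$ gives $y_i\le r_{k'}+A_{k'+1}<c+A_k$. In both cases, $x'_1,\dots,x'_k$ are at most $\max\{x_k,c\}+A_k$.

(b) For $i\le k$, (7) gives $y_i\le r_k+A_{k+1}$. For $i>k$, the agents above $i$ contribute at most $A_{k+1}$ to $y_i-x_i$, and those in $S_k$ contribute at most $-g_kw(\{i\},S_k)$. Hence

$$y_i\le v_i+A_{k+1},\qquad v_i:=x_i-\delta g_kw(\{i\},S_k)\ge r_k\ge c.$$

It follows that, entrywise,

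$$x'\le(r_k,\dots,r_k,v_{k+1},\dots,v_n)+A_{k+1}\mathbf 1.$$

Summing the $n-k$ largest entries on each side gives

$$\sum\nolimits_{l>k}\Delta_l\le nA_{k+1}-\delta g_kw(S_k^c,S_k).$$

By reciprocity, $\phi_k\le(K+1)g_kw(S_k^c,S_k)$, which proves (b).

(c) We have $A_n=B_n=0$ and $B_k=\lambda(B_{k+1}+|\Delta_{k+1}|)$. If $A_{k+1}\le B_{k+1}$, then (b) gives

$$A_k\le(1+n/\theta)B_{k+1}+\theta^{-1}(|\Delta_{k+1}|+B_{k+1})\le B_k.$$

This also holds if gap $k$ is not upper, since then $A_k=A_{k+1}$. ∎

**Step 3 (opinions above the public opinion).** Consider a solution of (4) under Assumption 2 or 3. Such a solution is bounded.

**Lemma 2.** Let $u\in\mathbb R$ and $G\subseteq\mathcal V$, and put $h(t)=\max\{u,\max_{j\in G}x_j(t)\}$, with $h\equiv u$ if $G=\emptyset$. Suppose $c(t)\le h(t)$ for all large $t$. Then:

(a) $\tilde x_i(t)=\max\{x_i(t),h(t)\}$ converges for every $i$, and so does $h(t)$;

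(b) if $G=\emptyset$ and $\lim\tilde x_i>u$, then the component of $i$ is independent, and the opinions of all its members tend to $\lim\tilde x_i$.

*Proof.* Consider only large $t$, and let $\tilde y=W\tilde x$. Since $\tilde y_i\ge y_i$ and $\tilde y_i\ge h\ge\max\{c,u\}$, we have $x_i(t+1)\le\tilde y_i(t)$.

If $G\neq\emptyset$, choose $j\in G$ maximizing $\tilde y_j(t)$, so that $h(t+1)\le\tilde y_j(t)$. This agent has the smallest clipped opinion, $\tilde x_j(t)=h(t)$. If $G=\emptyset$, let $j$ be any agent with the smallest clipped opinion. In both cases,

$$\tilde x_i(t+1)\le\max\{\tilde y_i(t),\tilde y_j(t)\}. \tag{8}$$

Apply Lemma 1 to $\tilde x(t)$ and $\tilde x(t+1)$, listing $j$ first and taking $u$ in place of $c$. All gaps are upper. When Lemma 1(b) is summed over time, the increments of the ordered opinions telescope to a bounded quantity. Descending induction on $k$ therefore gives $\sum_t A_k(t)<\infty$ for all $k$. In particular,

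$$\sum_t A_1(t)=\sum_t\sum_{i,l}w_{il}(t)|\tilde x_i(t)-\tilde x_l(t)|<\infty. \tag{9}$$

By (8), $\tilde x_i(t+1)\le\tilde x_i(t)+A_1(t)$. A bounded sequence with summable upward increments converges. The sequence $h$ is either constant or equal to $\tilde x_j$ for any $j\in G$. This proves (a).

By (9), neighbors in the persistent graph have equal clipped limits. If $G=\emptyset$, then (4) also gives

$$\tilde x_i(t+1)\le p_iu+(1-p_i)\tilde y_i\le\tilde x_i(t)+A_1(t)-p_i(\tilde y_i-u).$$

Since $\tilde y_i-u\ge\delta(\tilde x_i-u)\ge0$, the series $\sum_t p_i(t)(\tilde x_i(t)-u)$ converges for every $i$. This proves (b). ∎

**Step 4 (Theorem 2(i), (ii)).** Let $\underline c=\liminf c(t)$ and $\bar c=\limsup c(t)$. Applying Lemma 2(b) to the solution and to its reflection yields the following fact.

(∗) *If $\limsup x_i>\bar c$ or $\liminf x_i<\underline c$, then $x_i$ converges, its component is independent, and all members of this component have the same limit.*

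For (i), suppose that the largest and smallest opinions tend to different limits $M_+>M_-$. Positive depth gives $M_-<\underline c\le\bar c<M_+$. Some agent holds the largest opinion infinitely often, so by (∗) an independent component converges to $M_+$. Likewise, another one converges to $M_-$. This contradicts the hypothesis.

For (ii), we first show that $c(t)$ converges. Suppose that $\underline c<\bar c$. Choose a limit point $x^*$ of $x(t)$ with $f(x^*)=\underline c$, fix $u\in(\underline c,\bar c)$, and put

$$G=\{i:\ \underline c\le x_i^*<\bar c\}.$$

Every $i\notin G$ satisfies $\limsup x_i(t)=x_i^*$. Indeed, either $x_i$ converges by (∗), or $\limsup x_i\le\bar c\le x_i^*$. By (3),

$$c(t)\le\max\nolimits_i\big(\underline c+x_i(t)-x_i^*\big).$$

The terms with $i\notin G$ are eventually below $u$, and those with $i\in G$ are at most $x_i(t)$. Thus $c(t)\le h(t)$ for large $t$, and $h$ converges by Lemma 2(a). Along the subsequence defining $x^*$, we find

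$$\bar c\le\lim h(t)=\max\{u,\max\nolimits_{j\in G}x_j^*\}<\bar c,$$

a contradiction.

Hence $c(t)$ has a limit $c^*$. By (∗), an agent that does not converge to $c^*$ belongs to an independent component whose members converge to a common limit. This proves (ii).

**Step 5 (Theorem 2(iii)).** The components now depend neither on the initial state nor on the initial time. If none is independent, (ii) gives consensus. If only $C$ is independent, the limit has the form $c^*\mathbf 1+s\mathbf 1_C$, and $c^*=c^*+f(s\mathbf 1_C)$. The condition on $f$ forces $s=0$.

For the converse, note that for each independent component $C$ the sequence

$$\zeta_C(t)=w(C,C^c)+w(C^c,C)+\sum\nolimits_{i\in C}p_i(t)$$

is summable. Start so late that all these sequences have remaining sum below $1/3$. Take the initial state $s\mathbf 1_C$ with $s>0$. All opinions then stay in $[0,s]$. In one step, the interval spanned by an independent component $C'$ extends by at most $s\zeta_{C'}(t)$ at either end. Hence the opinions in $C$ stay above $2s/3$. Those in a second independent component, if there is one, stay below $s/3$.

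Suppose instead that $f(s\mathbf 1_C)=0$ for some $s>0$. Then $C\ne\mathcal V$. With $h=\max_{i\notin C}x_i\ge0$, we have $x\le s\mathbf 1_C+h\mathbf 1$, so $c\le h$. Therefore $h(t+1)\le h(t)+s\zeta_C(t)$, and $h$ stays below $s/3$. The case $s<0$ follows by reflection, because $-f(-x)$ also satisfies Assumption 3. In each case, consensus fails.

**Step 6 (variation of the ordered opinions).** Let $f$ be anonymous, and let $z_1(t)\le\dots\le z_n(t)$ be the ordered opinions, so that $c=f(z)$. Write $\Delta$ for the forward difference in time, and put

$$B_k^+=\sum\nolimits_{l>k}\lambda^{l-k}|\Delta z_l|,\qquad B_k^-=\sum\nolimits_{l<k}\lambda^{k-l}|\Delta z_l|.$$

Since $x_i(t+1)$ lies between $y_i(t)$ and $c(t)$, Lemma 1 applies to the solution and to its reflection. It gives

$$\min\{z_k(t),c(t)\}-B_k^-(t)\le z_k(t+1)\le\max\{z_k(t),c(t)\}+B_k^+(t). \tag{10}$$

We bound the variation of $z$ by removing one extreme opinion at a time. The effect of the removed opinions is summarized by a reference point $\alpha$. For a block of indices $I=\{a,\dots,b\}$, let $F_I(z,u)$ be the value of $f$ after all $z_k$ with $k\in I$ are replaced by $u$.

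**Lemma 3.** Let $I$ have $m$ elements, and let $\sigma\le\sigma'$. Suppose that the sequences $\alpha$ and $e$ satisfy

$$F_I(z(t),\alpha(t))=\alpha(t)\quad(\sigma\le t\le\sigma'),\qquad e\ge\max\{|\Delta\alpha|,B_b^+,B_a^-\}\quad(\sigma\le t<\sigma').$$

Put $U=\max\{z_b,\alpha\}$, $L=\min\{z_a,\alpha\}$, $D=U-L$ and $E=\sum_{\sigma\le t<\sigma'}e(t)$. Then

$$\sum\nolimits_{\sigma\le t<\sigma'}\|\Delta z(t)\|_\infty\le(7\lambda)^m\,(D(\sigma)+E).$$

*Proof.* Note that $|\Delta z_l|\le e$ for $l\notin I$. By (3),

$$c\le F_I(z,U)\le F_I(z,\alpha)+U-\alpha=U,$$

and similarly $c\ge L$. Hence (10) gives $\Delta U\le e$ and $\Delta L\ge-e$. It follows that $\Delta D\le2e$ and $|\Delta U|+|\Delta L|\le4e-\Delta D$. With $\omega=|\Delta U|+|\Delta L|+e$, we obtain

$$\sum\nolimits_{\sigma\le t<\sigma'}\omega(t)\le H:=D(\sigma)+5E,\qquad D(t)\le H. \tag{11}$$

We use induction on $m$. If $m=1$, then $z_a=U+L-\alpha$, so $\|\Delta z\|_\infty\le\omega$ and (11) suffices.

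Let $m>1$. Divide $[\sigma,\sigma']$ into consecutive *phases* $[\tau,\tau']$, each starting where the previous one ends.

- If $U-\alpha\ge\alpha-L$ at time $\tau$, the phase is of *top* type. Then $z_b(\tau)\ge\alpha(\tau)$, and $\tau'$ is the first later time at which $z_b<\alpha$.
- Otherwise, it is of *bottom* type. Then $z_a(\tau)<\alpha(\tau)$, and $\tau'$ is the first later time at which $z_a>\alpha$.

If there is no such time, put $\tau'=\sigma'$. During every phase except possibly the last, $U-\alpha$ or $\alpha-L$ falls from at least $D(\tau)/2$ to zero. By (11),

$$\sum\nolimits_{\text{phases}}D(\tau)\le2H+H=3H. \tag{12}$$

Consider a top phase; bottom phases are symmetric. For $\tau\le t\le\tau'-1$, we have $z_b=U$. Let $I'=I\setminus\{b\}$ and

$$\alpha'(t)=\min\{u\ge\alpha(t):\ F_{I'}(z(t),u)\le u\}.$$

Since $F_{I'}(z,\alpha)\ge\alpha$ and $F_{I'}(z,U)=F_I(z,U)\le U$, continuity shows that $\alpha'$ exists, lies in $[\alpha,U]$, and satisfies $F_{I'}(z,\alpha')=\alpha'$.

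For $\tau\le t<\tau'-1$, the increments of $\alpha$ and of all $z_l$ with $l\notin I'$ are at most $\omega(t)$ in absolute value. By (3), the point $\alpha'(t)+\omega(t)$ is admissible in the minimum defining $\alpha'(t+1)$. The same holds with the two times exchanged, so $|\Delta\alpha'|\le\omega$. Moreover,

$$B_{b-1}^+=\lambda(B_b^++|\Delta z_b|)\le\lambda\omega,\qquad B_a^-\le\omega.$$

The induction hypothesis thus applies on $[\tau,\tau'-1]$ with $I'$, $\alpha'$ and $e'=\lambda\omega$. The corresponding initial width is at most $D(\tau)$, because $\alpha'\in[\alpha,U]$.

At the remaining step $t=\tau'-1$, each $z_k$ with $k\in I$ moves from $[L(t),U(t)]$ into $[L(t)-e(t),U(t)+e(t)]$. Hence

$$\|\Delta z(t)\|_\infty\le D(t)+e(t)\le D(\tau)+2\sum\nolimits_{\tau\le s<\tau'}e(s).$$

The whole phase therefore contributes at most

$$\big((7\lambda)^{m-1}+1\big)\Big(D(\tau)+\lambda\sum\nolimits_{\tau\le t<\tau'}\omega(t)\Big).$$

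By (11) and (12), the sum over all phases is at most $\big((7\lambda)^{m-1}+1\big)(3+\lambda)H$. Finally, $H\le5(D(\sigma)+E)$, $5(3+\lambda)\le6\lambda$, and $(7\lambda)^{m-1}+1\le\frac76(7\lambda)^{m-1}$. This completes the induction. ∎

**Step 7 (Theorem 3).** Apply Lemma 3 with $I=\mathcal V$, $\alpha\equiv z_1(\sigma)$ and $e\equiv0$, and let $\sigma'\to\infty$. This gives

$$\sum\nolimits_{t\ge\sigma}\|\Delta z(t)\|_\infty\le(7\lambda)^n\rho(\sigma). \tag{13}$$

Since $\delta\le1/2$, each gap is upper either for the solution or for its reflection. By Lemma 1(c),

$$\Phi:=\sum\nolimits_{i,j}w_{ij}|x_i-x_j|\le B_1^++B_n^-\le4\lambda^{n-1}\|\Delta z\|_\infty.$$

Also $\sum_i|y_i-x_i|\le\Phi$, so with $c=c(t)$,

$$\sum_i p_i|c-y_i|=\sum_i|y_i-c|-\sum_i|x_i(t+1)-c|\le\Phi+n\|\Delta z\|_\infty.$$

Thus $J\le(8\lambda^{n-1}+n)\|\Delta z\|_\infty\le\lambda^n\|\Delta z\|_\infty$. Part (i) follows from (13), since $(7\lambda^2)^n\le\Gamma$.

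For (ii), let $J_k=\sum_{t_k\le t<t_{k+1}}J(t)$. We claim that

$$J_k\ge\mu_k\rho(t_k)/(4n). \tag{14}$$

Assume $\rho(t_k)>0$. At time $t_k$, some two consecutive points among $x_1,\dots,x_n,c$ are separated by a gap $g\ge\rho(t_k)/n$. Let $S\neq\emptyset$ be the set of agents that this gap separates from $c$.

If $J_k\ge g/4$, then (14) holds. Otherwise, throughout the window, $x_i(t)$ and $y_i(t)$ stay within $g/4$ of $x_i(t_k)$. By (3), $c(t)$ stays within $g/4$ of $c(t_k)$. Hence $|x_i-x_j|\ge g/2$ and $|c-y_i|\ge g/2$ for $i\in S$, $j\notin S$. This gives $J_k\ge\mu_kg/2$ and proves (14).

Put $\Psi_k=\rho(t_k)+\sum_{t\ge t_k}J(t)$. By (i), $\rho(t_k)\le\Psi_k\le2\Gamma\rho(t_k)$. Therefore

$$\Psi_{k+1}\le\Psi_k-J_k\le\big(1-\mu_k/(8n\Gamma)\big)\Psi_k,$$

and (ii) follows.

**Step 8 (Corollary 1).** As observed in [1], once $R(t)\le\varepsilon$, every $\eta^i$ equals the mean, and the opinions coincide at the next step. Part (i) now follows from Theorem 1, since $q\ge p_{(2)}/n$. Part (ii) follows from Theorems 2 and 3.

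For (iii), group the agents by their limits. Agents with equal limits are eventually neighbors. Agents with different limits are neighbors only finitely often, by Theorem 2(ii), because positive weights are at least $1/n$. Eventually, then, each agent averages over exactly its own group. If there is only one group, consensus is reached in finite time.

Otherwise, let $\xi^*$ be the limit of the mean. By Theorem 2(ii), every group with a limit other than $\xi^*$ consists of non-conformists, so it stops moving in finite time. The mean opinion of all these agents is $\xi^*$.

If there is a remaining group, let it have $k<n$ members and mean opinion $\bar\xi(t)$. For large $t$, its members satisfy

$$\xi^i(t+1)-\xi^*=\big(1-p_i(1-k/n)\big)\big(\bar\xi(t)-\xi^*\big).$$

Averaging over the group shows that $\bar\xi(t)\to\xi^*$ exponentially if some member has $p_i>0$. If none does, $\bar\xi(t)$ is eventually constant and so equals $\xi^*$. In both cases, the members converge exponentially. ∎

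## IV. Examples

The examples below are analyzed exactly, and all have scalar opinions.

### Conforming in turns

Let $n=3$ and $W\equiv I$. Let the agents conform cyclically, one per step, with level $1/2$. Then $p_{(1)}\equiv p_{(2)}\equiv0$, so (1) fails. Nevertheless, Theorem 3(ii) gives exponential consensus under the mean or the median.

By Theorem 1(ii), the same schedule does not guarantee consensus for arbitrary weights, even if the public opinion has positive depth. Nor does it suffice for an arbitrary public opinion in the convex hull, even with $W\equiv I$. If the public opinion is always that of the currently conforming agent, nobody moves.

### Rules outside Assumption 3

Let $n=3$, $W\equiv I$, $p_1=p_2=0$ and $p_3=1$, with $x_1=0$ and $x_2=1$.

Suppose the public opinion alternates between $(2x_1+x_2+x_3)/4$ and $(x_1+2x_2+x_3)/4$. Starting from $3/5$, the opinion $x_3$ alternates between $3/5$ and $2/5$. Thus time invariance of $f$ cannot be dropped from Theorem 2(ii).

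Now take $f(x)=\max_i x_i+\min_i x_i-\operatorname{median}(x)$. This rule is anonymous, translation-equivariant and takes values in the convex hull. For $x_3\in[0,1]$, it gives $x_3(t+1)=1-x_3(t)$. Thus monotonicity cannot be dropped either.

### Two non-conformists and unequal radii

Etesami and Touri [9, Theorem 2 and its proof] consider the HK model without pressure, with radii $(0.001,0.25,0.59,0.59,0.25,0.001)$ and states $(0,g,b,1-b,1-g,1)$. They exhibit an orbit of period ten starting at $b=2/5$, $g=34576/248589$. Along this orbit, the two extreme agents are isolated, and all inequalities determining the neighbors are strict. Near the starting point, the ten-step map is

$$(b,g)\mapsto\Big(\frac25,\ \frac{2161}{15552}+\frac g{1024}\Big).$$

Give the four inner agents a common conformity level $p>0$, and let the two extreme agents be non-conformists. The symmetric form of the state is preserved, and the mean is always $1/2$.

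With the same sequence of neighbor sets, the ten-step map is affine in $(b,g)$ and depends continuously on $p$. At $p=0$, its linear part has eigenvalues $0$ and $1/1024$. For small $p$, it therefore has a fixed point close to the original one, and the strict inequalities persist along the resulting orbit. This is a nonconstant periodic solution of the HK model with pressure.

Hence, for unequal radii, Corollary 1(i) cannot be extended to two non-conformists, even if one asks only for convergence. Likewise, Corollary 1(ii) cannot be extended to arbitrary radii.

## V. Conclusions

Group pressure need not act on all agents at once to produce consensus. For arbitrary weights and a public opinion of positive depth, the worst case is governed by the second smallest conformity level. For reciprocal weights and a fixed monotone, translation-equivariant rule, opinions always converge, and only independent components can keep a limit different from the public opinion. This answers the convergence question of [1] for the HK model with pressure toward the mean: the answer is positive for equal radii and negative in general.

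Several questions remain. We have bounded trajectory lengths only for anonymous rules, and the best dependence on $n$ is unknown to us, in particular for the HK model with equal radii. Groups exposed to several competing public opinions are also outside the scope of our results.
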